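# Control Without a Clock: Tight Memory–Time Trade-offs for MDPs and Games With Temporal Logic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much time a controller loses when it cannot count steps. Suppose that some policy reaches the accepting end states of a product Markov decision process (MDP) within $T$ steps with probability $p$. We determine, up to constants, the factor by which $T$ must be stretched for a controller with $k$ memory states to attain $p-\varepsilon$. The factor is $\Theta(1/\varepsilon)$ for memoryless controllers, even randomized ones, and for deterministic controllers with any fixed memory. With randomization and $k\ge2$, it drops to $\Theta(1+\ln(1/\varepsilon)/k)$. For a given initial state, such a controller can be computed in time polynomial in $k$ and the input size, with $T$ written in binary. This exponential saving does not extend to adversarial environments. In turn-based stochastic games, the factor is $\Theta(\varepsilon^{-1/k}\ln^{1-1/k}(1/\varepsilon))$ for every fixed $k$.

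## I. Introduction

A controller that has $T$ steps for a mission generally needs to know how many of them remain. Controllers synthesized from temporal logic specifications usually see only the state of the system and that of an automaton. In this paper, we determine how much extra time makes up for the missing clock, and how this amount decreases when memory is added.

The question arises from the learning method of Fu and Topcu [1], which evaluates *memoryless* policies of a product MDP by their *$T$-step* state values. They take $T$ to be the mixing time of an optimal policy, so a clock is worth at most $\varepsilon$. However, the mixing time has to be estimated, and it may exceed any affordable horizon. For shorter horizons the clock matters. Think of a robot that can wait for a door to open or attempt a risky crossing. It should wait until its time is nearly up and then cross, which no memoryless policy can do.

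We let the controller use $cT$ steps and require it to match, up to $\varepsilon$, the best $T$-step policy with a clock. Table I gives the smallest *stretch* $c$ that works for all models and all $T$.

**Table I.** Stretch with $k$ memory states as $\varepsilon\to0$. Only the constants in $\Theta_k$ depend on $k$.

| Controller | MDPs | Turn-based stochastic games |
|---|---|---|
| deterministic, any $k$ | $\Theta(1/\varepsilon)$ | $\Theta(1/\varepsilon)$ |
| randomized, $k=1$ | $\Theta(1/\varepsilon)$ | $\Theta(1/\varepsilon)$ |
| randomized, $k\ge2$ | $\Theta(1+\ln(1/\varepsilon)/k)$ | $\Theta_k(\varepsilon^{-1/k}\ln^{1-1/k}(1/\varepsilon))$ |

Earlier work follows two lines. The first keeps the horizon fixed. Chatterjee and Ibsen-Jensen [2] show that $\varepsilon$-optimal counter-based strategies then need $\Theta(n+\log\log(1/\varepsilon))$ bits in $n$-state models with fair coins. Exact planning with a binary horizon is EXPTIME-complete [3]. Stationary policies approximate finite-horizon values within a factor $n^{O(n)}$ [4], and within a constant factor when the reward counts returns to the initial state [5]. None of these results gives a small additive error with memory independent of the model.

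The second line replaces the deadline by a stationary criterion. A constant price per step, as in constrained MDPs [6], gives stretch $O(1/\varepsilon)$, a bound that we regard as folklore. A random deadline with $k$ memoryless phases, as used by Carr [7], gives $O_k(\varepsilon^{-1/k}\ln(1/\varepsilon))$ by a direct calculation. The power of $\varepsilon$ appears because the random deadline must rarely fall before $T$. One bit of memory is also known to help for other objectives, either with random updates [8] or together with a step counter [9], [10]. We know of no earlier bound for fixed memory that is subpolynomial in $1/\varepsilon$.

Our results have two main consequences. First, in an MDP the timer may expire early with constant probability, provided that the policy used afterwards is chosen well. Two memoryless policies and one random switch already give logarithmic stretch. Second, against an adversary no controller improves on the exponent $1/k$ of the random deadline.

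## II. Preliminaries

### A. Product MDPs and state values

We use the construction of [1]. A labeled MDP with state set $Q$ and a deterministic Rabin automaton for a specification $\varphi$ yield a finite product MDP $\mathcal M$. It has states $V$, a transition function $P$, and a set $\mathcal C\subseteq V$ of accepting end states. Every state has an enabled action, and $a$ always ranges over enabled actions.

From $\mathcal C$, a memoryless policy satisfies $\varphi$ almost surely. The task is therefore to reach $\mathcal C$, and we make its states absorbing. Conversely, every finite MDP with an absorbing goal arises in this way from $\varphi=\lozenge\,\mathit{goal}$.

For $Y:V\to\mathbb R$, write $P_aY(v)=\sum_{v'}P(v,a,v')Y(v')$. In a *turn-based stochastic game*, the environment chooses the action at some states, knowing the past states and actions. We write $\operatorname{opt}_a$ for the minimum at those states and the maximum at the others. An MDP is a game without environment states.

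**Definition 1.** The *optimal $t$-step state value* is given by
$$U^*(\cdot,0)=\mathbf 1_{\mathcal C},\qquad U^*(\cdot,t+1)=\operatorname{opt}_aP_aU^*(\cdot,t).$$

By backward induction, this is the largest probability of reaching $\mathcal C$ within $t$ steps that the system can guarantee. Unlike in [1], the optimum is over all history-dependent policies.

### B. Controllers without a clock

**Definition 2.** A *$k$-state controller* $F$ has $k$ memory states, one of them initial. It draws its action from a distribution determined by the memory and the current state in $V$. After each step, it draws the new memory from a distribution determined by the old memory and the observed transition $(v,a,v')$. It is *deterministic* if all these distributions are point masses.

The automaton state is part of $V$ and is not counted as memory. We write $X_t$ and $A_t$ for the state and action at step $t$. We write $U^F(v,n)$ for the probability that $X_n\in\mathcal C$ when $X_0=v$, minimized over the strategies of the environment.

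### C. Problem statement

**Problem 1.** Find the infimum $c_k(\varepsilon)$ of the numbers $c\ge1$ with the following property. For every MDP $\mathcal M$ and every integer $T\ge1$, some $k$-state controller $F$ satisfies
$$U^F(v,\lfloor cT\rfloor)\ge U^*(v,T)-\varepsilon\qquad\text{for all }v\in V.\tag{1}$$
Find also the corresponding quantities $c_k^{\rm det}(\varepsilon)$ for deterministic controllers and $c_k^{\rm game}(\varepsilon)$ for games.

Our lower bounds hold even if (1) is required at only one state.

## III. Main result

### A. Overview

Our controllers run a timer with $m=k-1$ phases, each of geometric length. They use one memoryless policy per phase, and a *final policy* after the timer expires. The difficulty lies in choosing the final policy.

For games, it is best up to constants to charge the final policy a fixed price per step. For MDPs, we instead ask it to finish quickly while giving up little of a reference value $Y$. The loss from an early expiry is then controlled by the regret, relative to $Y$, of the optimal policy with a clock. If $Y$ is the value of our own controller, the same regret is a surplus that our controller earns over that policy. The surplus pays for the loss. This description is circular, so we obtain $Y$ as a fixed point.

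*Example.* There are an initial state $v_0$, a goal and an absorbing trap. Action *wait* reaches the goal with a small probability $u$ and otherwise stays at $v_0$. Action *jump* reaches the goal or the trap with probability $1/2$ each. (A version with rewards appears in [4].) With a clock, one waits $T-1$ steps and jumps, gaining about $uT/2$ over an immediate jump. A geometric waiting time of mean $10T$ ends before step $T$ almost one time in ten. Yet for small $uT$ it gains more on average than the policy with a clock. Extra time is needed only to cover its exponential upper tail.

### B. A timer with random phases

**Definition 3.** An *$n$-step certificate* is a pair $(g,Y_0)$, where $g$ is a memoryless deterministic policy and $\mathbf 1_{\mathcal C}\le Y_0\le U^g(\cdot,n)$.

Given a certificate and $\rho\in(0,1]$, define $Y_1,\dots,Y_m$ by
$$Y_j=\operatorname{opt}_aP_a\big[(1-\rho)Y_j+\rho Y_{j-1}\big].\tag{2}$$
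The right side is a monotone contraction in $Y_j$. Hence the solution is unique, depends continuously on $Y_{j-1}$, and satisfies $\mathbf 1_{\mathcal C}\le Y_j\le1$. Let $f_j$ choose a maximizing action in (2) at each system state.

The *timer controller* has memory states $0,\dots,m$ and starts in $m$. In memory $j\ge1$ it plays $f_j$, and after the step it moves to $j-1$ with probability $\rho$. In memory $0$ it plays $g$ forever.

**Lemma 1.** *In any game, let $F$ be the timer controller of an $n$-step certificate. For $\eta\in(0,1)$ and $n'=\lceil\frac2\rho(m\ln2+\ln\frac1\eta)\rceil$, we have $U^F(\cdot,n+n')\ge Y_m-\eta$.*

*Proof.* Let $j_t$ be the memory at step $t$, and let $\sigma$ be the first time it equals $0$. By (2), $Y_{j_t}(X_t)$ is a bounded submartingale until $\sigma$, whatever the environment does. Thus
$$\Pr(X_{\sigma+n}\in\mathcal C)\ge\mathbb E\,Y_0(X_\sigma)\ge Y_m(X_0).$$
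Markov's inequality for $2^{-\mathrm{Bin}(n',\rho)}$ gives
$$\Pr(\sigma>n')=\Pr(\mathrm{Bin}(n',\rho)<m)\le2^m(1-\rho/2)^{n'}\le\eta.\qquad\blacksquare$$

### C. Two final policies

The first certificate is the standard Lagrangian one.

**Lemma 2.** *In any game and for any $\lambda>0$, there is a $\lceil1/\lambda\rceil$-step certificate with $Y_0\ge U^*(\cdot,t)-\lambda t$ for all $t\ge0$.*

*Proof.* Iterate the monotone map $J\mapsto\max\{\mathbf 1_{\mathcal C},\operatorname{opt}_aP_aJ-\lambda\}$ from $\mathbf 1_{\mathcal C}$. The iterates increase to a fixed point $Y_0\le1$. The stated lower bound follows by induction on $t$.

Let $g$ choose maximizing actions. Stop its run on entering $\mathcal C$, on reaching a zero of $Y_0$, or at step $\lceil1/\lambda\rceil$. Until then, $Y_0(X_t)-\lambda t$ is a submartingale. Its stopped value is at most $1$ in $\mathcal C$ and at most $0$ elsewhere. Optional stopping gives $Y_0\le U^g(\cdot,\lceil1/\lambda\rceil)$. $\blacksquare$

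For the rest of this section, $\mathcal M$ is an MDP. The second certificate weights time exponentially, as in risk-sensitive control [11]. Fix $\gamma>1$ and $\eta\in(0,1)$, and let $\mathcal Y=\{Y:\mathbf 1_{\mathcal C}\le Y\le1\}$. For $Y\in\mathcal Y$, define the *regret*
$$r_Y(v,a)=\big(Y(v)-P_aY(v)\big)^+.$$
Let $D_Y$ be the largest function $D$ such that, for all $v$ and $a$,
$$D(v)\le\eta+Y(v)-\mathbf 1_{\mathcal C}(v),\qquad D(v)\le r_Y(v,a)+\gamma P_aD(v).\tag{3}$$

The constant $\eta$ satisfies (3), and so does the pointwise supremum of all solutions. Hence $D_Y$ exists and $D_Y\ge\eta$. At each state some constraint is tight, since otherwise $D_Y$ could be increased there. Put
$$Y_0=\max\{\mathbf 1_{\mathcal C},\,Y-D_Y\}.\tag{4}$$

**Lemma 3.** *There is a policy $g$ such that $(g,Y_0)$ is an $n$-step certificate whenever $\gamma^n\eta\ge1$. Moreover, $Y_0\le\max_aP_aY_0$, and $Y_0$ depends continuously on $Y$.*

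*Proof.* Write $D=D_Y$ and $B=\{v\notin\mathcal C:Y(v)>D(v)\}$. On $B$ the first constraint in (3) is slack. Let $g(v)$ be an action for which the second is tight, and define $g$ arbitrarily outside $B$. For $v\in B$, $a=g(v)$, $r=r_Y(v,a)$ and $t\ge0$,
$$P_a(Y-\gamma^{t+1}D)(v)\ge Y(v)-r-\gamma^t\big(D(v)-r\big)\ge Y(v)-\gamma^tD(v).\tag{5}$$

Thus $Y(X_t)-\gamma^tD(X_t)$ is a submartingale under $g$ until the run leaves $B$ or reaches step $n$. Its stopped value is at most $1$ in $\mathcal C$. Elsewhere it is at most $0$, because either $D\ge Y$, or $t=n$ and $\gamma^nD\ge1$. Hence $U^g(\cdot,n)\ge Y-D$, which gives the certificate.

Taking $t=0$ in (5) gives $Y_0\le\max_aP_aY_0$ on $B$. Outside $B$ we have $Y_0=\mathbf 1_{\mathcal C}$, and the inequality holds because $\mathcal C$ is absorbing.

Finally, $D_Y(v)$ is the value of a linear program with a fixed matrix. By duality, it is the minimum of finitely many linear functions of the right-hand sides, and these are continuous in $Y$. $\blacksquare$

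### D. Paying for an early expiry

Let $m\ge1$ and $\rho<1$. Equations (3), (4) and (2) define a continuous map
$$\Psi:\mathcal Y\to\mathcal Y,\qquad\Psi(Y)=Y_m.$$

Fix a state $v$ and put $p=U^*(v,T)$. In this subsection, expectations refer to an optimal $T$-step policy with a clock, started at $v$. For $Y\in\mathcal Y$, define
$$R(Y)=\mathbb E\Big[\sum_{t<T}r_Y(X_t,A_t)+Y(X_T)-\mathbf 1_{\mathcal C}(X_T)\Big],$$
$$Z(Y)=\max_{0\le t\le T}\big(p-\mathbb E\,Y(X_t)\big)^++\gamma^T\big(\eta+R(Y)\big).$$
Let $q=\Pr(\mathrm{Bin}(T,\rho)\ge m)$ be the probability that the timer expires within $T$ steps.

**Lemma 4.** *Suppose that*
$$q\big(1+\gamma^T(1-\rho)^{-T}\big)\le\tfrac12.\tag{6}$$
*Then, for every $Y\in\mathcal Y$:*

1. *$\Psi(Y)(v)\ge p-qZ(Y)$;*
2. *either $\Psi(Y)(v)>p$, or $Z(\Psi(Y))\le\frac12Z(Y)+\gamma^T\eta$.*

*Proof.* Write $Z=Z(Y)$ and $y_j(t)=\mathbb E\,Y_j(X_t)-p$. Apply the second constraint of (3) at steps $t,\dots,T-1$ and the first at step $T$. All terms of $R(Y)$ are nonnegative, so
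$$\mathbb E\,D_Y(X_t)\le\gamma^T(\eta+R(Y)).$$
By (4), it follows that $y_0(t)\ge-Z$ for all $t\le T$.

For $j\ge1$ we have $y_j(T)\ge0$, since $Y_j\ge\mathbf 1_{\mathcal C}$. Equation (2) takes a maximum at every state, so for $t<T$,
$$e_j(t):=y_j(t)-(1-\rho)y_j(t+1)-\rho y_{j-1}(t+1)\ge0.$$
Set $x_j(t)=y_j(t)+Z\Pr(\mathrm{Bin}(T-t,\rho)\ge j)$. Then $x_0(t)\ge0$. For $j\ge1$ we have $x_j(T)=y_j(T)\ge0$, and the recursion for binomial tails gives
$$x_j(t)=e_j(t)+(1-\rho)x_j(t+1)+\rho x_{j-1}(t+1).\tag{7}$$
By backward induction, every $x_j(t)$ is nonnegative. In particular,
$$y_m(t)\ge-qZ\qquad(0\le t\le T),\tag{8}$$
which proves the first statement.

By Lemma 3, $Y_0$ is a subsolution of the equation for $Y_1$, so $Y_0\le Y_1$. Monotonicity of (2) then gives $Y_{j-1}\le Y_j$ for every $j$. Consequently,
$$r_{Y_m}(\cdot,a)\le Y_m-P_a\big[(1-\rho)Y_m+\rho Y_{m-1}\big],$$
because the right side is both nonnegative and at least $Y_m-P_aY_m$. Take expectations, and then unroll (7) with its last term dropped:
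$$R(Y_m)\le\sum_{t<T}e_m(t)+y_m(T)\le(1-\rho)^{-T}x_m(0).$$
If $Y_m(v)\le p$, then $x_m(0)\le qZ$. Together with (8) and (6), this gives
$$Z(Y_m)\le qZ+\gamma^T\big(\eta+(1-\rho)^{-T}qZ\big)\le\tfrac12Z+\gamma^T\eta.\qquad\blacksquare$$

Condition (6) does not involve the accuracy $\eta$. The timer therefore need not become slower as the accuracy improves.

## IV. Synthesis of controllers without a clock

**Theorem 1.** *Let $k\ge2$ and $0<\varepsilon<1$. For every MDP and every $T\ge1$, some $k$-state controller satisfies (1) with*
$$c=16+\frac{22\ln(3/\varepsilon)}{k-1}.$$
*Given a state $v$, a controller that satisfies (1) at $v$ can be computed in time polynomial in $k$ and the bit sizes of $\mathcal M$, $T$ and $\varepsilon$.*

*Proof.* If $T\le k$, the controller can count steps and play optimally. Otherwise set
$$m=k-1,\qquad\gamma=1+\frac mT,\qquad\rho=\frac m{10T},\qquad\eta=\frac\varepsilon3.\tag{9}$$
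We have $\gamma^T\le e^m$ and $(1-\rho)^{-T}\le e^{m/9}$. Also $q\le(m/10)^m/m!\le e^{-1}(e/10)^m$. Since $e^{19/9}<10$, the left side of (6) is at most $(1+e^{10/9})/10<1/2$. In particular, $q\gamma^T\le1/2$.

Because $m<T$, we have $\ln\gamma\ge(m/T)\ln2$. The horizons in Lemmas 3 and 1 thus satisfy
$$n+n'\le2+\frac{T\ln(1/\eta)}{m\ln2}+20T\Big(\ln2+\frac{\ln(1/\eta)}m\Big)\le cT.$$
So it suffices to find $Y$ with $\Psi(Y)\ge U^*(\cdot,T)-2\eta$ at the required states.

By Brouwer's theorem, $\Psi$ has a fixed point $Y$ in the compact convex set $\mathcal Y$. Apply Lemma 4 at any state $v$. Either $Y(v)>p$, or $Z(Y)\le2\gamma^T\eta$. In the second case, $Y(v)\ge p-2q\gamma^T\eta\ge p-\eta$. This proves (1) at all states for a single controller.

For a given $v$, use Algorithm 1. Its initial function has zero regrets $r_Y$, so $Z(Y^{(0)})\le\gamma^T(1+\eta)$. If $Y^{(i)}(v)>p$ for some $1\le i\le I$, we are done. Otherwise Lemma 4 gives
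$$Z(Y^{(I)})\le\gamma^T(2\eta+2^{-I})\le3\gamma^T\eta,$$
and hence $Y^{(I+1)}(v)\ge p-\frac32\eta$.

Each iteration solves the linear program (3) and $m$ discounted MDPs (2), which are also linear programs [12]. Their matrices do not change between iterations. By Cramer's rule, each solution multiplies the common denominator of the current data by an integer whose length is polynomial in the original input. All computed values lie in $[0,2]$, so their lengths remain polynomial. $\blacksquare$

> **Algorithm 1: TimerSynthesis**
>
> **Input:** $\mathcal M$, $v$, $\varepsilon$, and integers $2\le k<T$.
>
> 1. Set the parameters by (9). Put $I=\lceil\log_2(1/\eta)\rceil$ and $Y^{(0)}\equiv1$.
> 2. For $i=1,\dots,I+1$, compute $Y^{(i)}=\Psi(Y^{(i-1)})$ and record the timer controller $F_i$ obtained in doing so.
> 3. Return an $F_i$ for which $Y^{(i)}(v)$ is largest.

The algorithm never computes $U^*(v,T)$ or the policy that attains it.

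Theorem 1 also applies to learned models. Put $H=\lfloor cT\rfloor$. Suppose that the learned MDP is an $\frac{\varepsilon}{|Q|H}$-approximation in the sense of [1]: it has the true labels and edges, and each transition probability has at most this error. The two products then share $\mathcal C$. Under any policy, their runs can be coupled to agree for $H$ steps with probability at least $1-\varepsilon/2$. A controller built on the learned model thus satisfies (1) in the true one with error $2\varepsilon$.

**Theorem 2.** *In every game, some memoryless deterministic policy satisfies (1) with $c=\lceil1/\varepsilon\rceil$. Moreover, let $k\ge1$ and $\Lambda=k-1+\ln(2/\varepsilon)$. If $\varepsilon\Lambda\le1$, then*
$$c_k^{\rm game}(\varepsilon)\le2+4\,\varepsilon^{-1/k}\Lambda^{1-1/k}.$$

*Proof.* The first claim is Lemma 2 with $\lambda=\varepsilon/T$.

For the second, let $m=k-1$ and $x=\varepsilon^{-1/k}\Lambda^{1-1/k}$, so that $x\ge\Lambda$. Use the certificate of Lemma 2 with $\lambda=1/(2xT)$, and the timer with $\rho=\Lambda/(xT)$. We claim that
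$$Y_j\ge U^*(\cdot,t)-\lambda t\Pr(\mathrm{Bin}(t,\rho)\ge j).$$
This holds when $j=0$ or $t=0$. Substituting the bounds for $t$ into (2) gives the bounds for $t+1$. Therefore
$$Y_m\ge U^*(\cdot,T)-\lambda T(\rho T)^m=U^*(\cdot,T)-\varepsilon/2.$$
Lemma 1 with $\eta=\varepsilon/2$ completes the proof, since $n+n'\le4xT+2$. $\blacksquare$

## V. Examples

Three examples show that these bounds are tight. Throughout, $c\ge1$ has the property in Problem 1 for the class under discussion, and $H=\lfloor cT\rfloor$.

In each example, a chance move has at most one outcome other than the goal or the trap. The *unlucky run* always takes that outcome when it exists, while the players make their own random choices as usual. The real run is recovered by resolving the chance moves independently along the unlucky run, until one of them ends it.

We need a limit on the accuracy of random counting, in the spirit of [13].

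**Lemma 5.** *A process has $k$ states. In each round it decides whether to make a mark, and it either halts or selects a next state. The joint law of these choices depends only on its current state. Let $K$ be the total number of marks and $W\ge1$ an integer. If $\Pr(K\ge W)\le\beta$ for some $\beta\in(0,1)$, then*
$$\mathbb E\min(K,W)\le k\Big(1+\frac{2W}{\ln(1/\beta)}\Big).$$

*Proof.* Let $K^x$ count the marks made from state $x$. By the Markov property, there are $h,z\in[0,1]$ such that $\Pr(K^x\ge i)=hz^{i-1}$ for $i\ge1$. Thus $hz^W\le\beta$.

If $h\le\sqrt\beta$, then $\mathbb E\min(K^x,W)\le W\sqrt\beta\le2W/\ln(1/\beta)$. Otherwise $z^W\le\sqrt\beta$. The inequality $1/(1-e^{-y})\le1+1/y$ then gives $\mathbb EK^x\le1/(1-z)\le1+2W/\ln(1/\beta)$. Sum over $x$. $\blacksquare$

### A. The running example

**Theorem 3.** *For $k\ge1$ and $0<\varepsilon\le1/16$, we have $c_k(\varepsilon)\ge\ln(1/\varepsilon)/(16k)$.*

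*Proof.* Take the example of Section III-A with $u=8\varepsilon/T$. As $T\to\infty$,
$$U^*(v_0,T)\ge1-\tfrac12(1-u)^{T-1}\to1-\tfrac12e^{-8\varepsilon}>\tfrac12+3\varepsilon.$$
Let $K$ be the number of waits in the unlucky run of a controller satisfying (1). A jump is on time only if $K<H$. For large $T$, it follows that
$$\tfrac12+2\varepsilon\le u\,\mathbb E\min(K,H)+\tfrac12\Pr(K<H).$$
Hence $\mathbb E\min(K,H)\ge T/4$ and $\Pr(K\ge H)\le2uH\le16c\varepsilon$.

If $16c>\varepsilon^{-1/2}$, the claim follows from $\varepsilon^{-1/2}\ge\ln(1/\varepsilon)$. Otherwise, Lemma 5 with $\beta=\sqrt\varepsilon$ gives $T/4\le k(1+4cT/\ln(1/\varepsilon))$. Let $T\to\infty$. $\blacksquare$

### B. A robot in a corridor

In the running example, a memoryless controller can imitate a timer by jumping at random. We prevent this by placing the two actions far apart.

**Theorem 4.** *For every $k$, both $c_1(\varepsilon)$ and $c_k^{\rm det}(\varepsilon)$ are at least $1/(10\varepsilon)$.*

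*Proof.* A robot starts in cell $0$ of a corridor with cells $0,\dots,\ell$. It can move deterministically to an adjacent cell. It can also *jump* in cell $0$ and *wait* in cell $\ell$. Set $T=4\ell+1$ and $u=1/(2H)$.

With a clock, the robot can walk to cell $\ell$, wait $2\ell$ times, return and jump. As $\ell\to\infty$, its probability of success tends to
$$1-\tfrac12e^{-1/(4c)}\ge\tfrac12+\tfrac1{10c}.$$
It remains to show that controllers in both classes attain at most $1/2+o(1)$ within $H$ steps.

The unlucky run of a deterministic controller is a fixed sequence. If it contains no jump, the probability of success is at most $uH=1/2$. If it contains a jump, no pair of a cell and a memory state can repeat before the jump. There are then at most $k$ waits, and the probability is at most $1/2+ku$.

For a memoryless randomized controller, let $E$ be the event that the unlucky run visits cell $\ell$ and then returns to cell $0$ within $H$ steps. Outside $E$, the first $H$ steps cannot contain both a wait and a jump. The probability of success is therefore at most $1/2+\Pr(E)$. Lemma 6 shows that $\Pr(E)\to0$, uniformly over controllers. $\blacksquare$

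**Lemma 6.** *For $\ell\ge2$ and every memoryless controller, $\Pr(E)\le2H\exp(-(\ell-1)^2/(2H))$.*

The Appendix contains the proof.

### C. An adversary that offers jobs

In the last example, the controller must remember the size of the jobs that it has already done.

**Theorem 5.** *For every $k\ge1$ there is $\kappa_k>0$ such that, for all sufficiently small $\varepsilon$,*
$$c_k^{\rm game}(\varepsilon)\ge\kappa_k\,\varepsilon^{-1/k}\ln^{1-1/k}(1/\varepsilon).$$

*Proof.* Set
$$W=(k+1)\lceil c\rceil,\qquad\delta=\frac1{10k},\qquad b=\frac{50k^2W}{\ln W},\qquad s_j=\frac\delta W\,b^{j-k}\quad(1\le j\le k).$$
Note that $b\ge\sqrt W$. We shall prove that $4\varepsilon>\delta s_1$, which is equivalent to
$$(50k^2W)^k>\frac{(\ln W)^{k-1}}{8\varepsilon}.\tag{10}$$
This suffices. Since $W\ge2$, inequality (10) first gives $\ln W\ge\ln(1/\varepsilon)/(2k)$ for small $\varepsilon$. Substituting this into (10) and using $W\le2(k+1)c$ gives the theorem.

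Suppose, to the contrary, that $4\varepsilon\le\delta s_1$.

*The game.* Let $\ell$ be large, $T=(k+1)\ell$ and $\zeta=\ell^{-1/2}$. Play starts at a hub $v_0$ and proceeds in rounds.

1. At the hub, the environment offers a job $j\in\{1,\dots,k\}$. This takes one step.
2. The system declines, which takes one step, or accepts, which takes $\ell+1$ steps along a chain of states. The last step of an accepted job reaches the goal with probability $s_j$. Unless the goal is reached, both choices lead to a state $v_j$.
3. At $v_j$, the environment *settles* or *repeats*, in one step. Settling reaches the goal with probability $(1-s_j)/2$ and the trap otherwise. Repeating reaches the goal with probability $\zeta$ and the hub otherwise.

Consider the strategy that accepts each job only the first time it is offered. Its first $\lfloor\ell/3\rfloor$ rounds take at most $T$ steps. Fix a deterministic strategy of the environment. If it settles on job $j$ in one of these rounds, the system fails with probability at most $(1-s_j)(1+s_j)/2\le1/2$. Otherwise the system fails with probability at most $(1-\zeta)^{\lfloor\ell/3\rfloor}$, which is at most $1/2$ for large $\ell$. Thus $U^*(v_0,T)\ge1/2$. Fix a $k$-state controller that guarantees $1/2-\varepsilon$ within $H\le W\ell$ steps.

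*The tests.* Let $\theta=\delta/W$, and let $N$ be an independent random variable with $\Pr(N=t)=\theta(1-\theta)^t$ for $t\ge0$. In *test $(i,j)$*, the environment offers job $i$ for $N$ rounds, then offers job $j$ once and settles. For $i=0$, the first $N$ rounds are omitted. Take $\ell$ so large that $\zeta\,\mathbb EN\le\varepsilon$. Repeats then contribute at most $\varepsilon$ to the probability of success.

Let $\mu_i$ be the law of the memory at the start of the last round of the unlucky run. It does not depend on $j$. Let $a_j(x)$ be the probability of accepting job $j$ in a round that starts with memory $x$. The last offer is then accepted with probability
$$\mu_i(a_j)=\sum_x\mu_i(x)a_j(x).$$

*A repeated job must be declined.* Let $K_j$ be the number of acceptances in the unlucky run of test $(j,j)$, and put $\beta_j=\Pr(K_j\ge W)$. At most $W$ jobs finish within $H$ steps, and the settlement is late if $K_j\ge W$. Hence
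$$\tfrac12-\varepsilon\le Ws_j+\varepsilon+\tfrac12(1-\beta_j),$$
so $\beta_j\le4Ws_j=4\delta b^{j-k}$.

Generate the answers to an endless sequence of offers of job $j$, independently of $N$. Given these answers, round $N+1$ is among the first $W$ accepted rounds with probability at most $W\theta=\delta$. Therefore
$$\mu_j(a_j)\le\beta_j+\delta\le5\delta.\tag{11}$$

*A larger job must be accepted.* For $1\le i<k$ we have $\beta_i\le1/b\le W^{-1/2}$. Apply Lemma 5 to the memory at the hub in test $(i,i)$, with acceptances as marks and halting probability $\theta$ after each round. It gives
$$\mathbb E\min(K_i,W)\le k(1+4W/\ln W)\le\delta b.$$

Now consider test $(i,j)$ with $0\le i<j\le k$. Jobs before the last round contribute nothing if $i=0$, and at most $\delta bs_i\le\delta s_j$ otherwise. The last round succeeds with probability $(1-s_j)/2$ if its job is declined, and $(1+s_j^2)/2$ if it is accepted. Thus
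$$\tfrac12-\varepsilon\le\delta s_j+\varepsilon+\tfrac12+\tfrac12s_j^2-\tfrac12s_j\big(1-\mu_i(a_j)\big),$$
and so
$$1-\mu_i(a_j)\le2\delta+s_j+4\varepsilon/s_j\le4\delta.\tag{12}$$

*Counting memory states.* Each of the $k+1$ laws $\mu_0,\dots,\mu_k$ gives mass at least $1/k$ to some memory state. Two of them, say $\mu_i$ and $\mu_j$ with $i<j$, do so at the same state $x$. By (11) and (12),
$$\frac1k\le\mu_i(x)\big(1-a_j(x)\big)+\mu_j(x)a_j(x)\le9\delta=\frac9{10k},$$
a contradiction. $\blacksquare$

Since MDPs are games and $c\ge1$ by definition, Theorems 1–5 establish every entry of Table I.

## VI. Conclusion and future work

We determined the order of the extra time that a finite-memory controller needs in place of a clock. In MDPs, randomization and fixed memory each leave the stretch at order $1/\varepsilon$, while together they make it logarithmic. In games, the stretch remains a power of $1/\varepsilon$ for every fixed memory size.

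Three questions remain open. First, the controller that serves all initial states comes from Brouwer's theorem, and we do not know whether it can be found in polynomial time. Second, our bounds for games match only up to factors depending on $k$, so they do not settle the case where $k$ grows with $1/\varepsilon$. Third, we have not optimized the constants. It would be interesting to know whether $c_2(\varepsilon)/\ln(1/\varepsilon)$ converges, and to which limit.

## Appendix

*Proof of Lemma 6.* We use the forward and backward martingales of Peyre's approach to the Carne–Varopoulos bound [14]. In an interior cell $i$, let the controller move right with probability $(1+d_i)/2$. If some $|d_i|=1$, a round trip is impossible. Assume therefore that all $|d_i|<1$.

Let $\Omega$ be the set of sequences $\omega=(x_1,\dots,x_s)$ of adjacent interior cells with $x_1=1$, $x_s=\ell-1$ and $s\le H$. Let $\nu_+(\omega)$ be the probability that the robot, started at $1$, follows $\omega$ and then moves to $\ell$. Let $\nu_-(\omega)$ be the probability that, started at $\ell-1$, it follows $\omega$ backwards and then moves to $0$. A round trip contains a crossing of each kind. A union bound over starting times gives
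$$\Pr(E)\le H\min\{\nu_+(\Omega),\nu_-(\Omega)\}.$$

Every $\omega$ crosses each interior edge once more to the right than to the left. Hence the ratio
$$\frac{\nu_+(\omega)}{\nu_-(\omega)}=\prod_{i=1}^{\ell-1}\frac{1+d_i}{1-d_i}$$
does not depend on $\omega$.

Put $S(\omega)=\sum_{t=1}^sd_{x_t}$. The displacement minus the accumulated drift, stopped on leaving the interior, is a martingale. Given the past, each of its increments lies in an interval of length $2$. Its final value is $\ell-1-S(\omega)$ on a forward crossing and $-(\ell-1)-S(\omega)$ on a backward one. The Azuma–Hoeffding inequality gives
$$\nu_+(S\le0)\le e^{-(\ell-1)^2/(2H)},\qquad\nu_-(S>0)\le e^{-(\ell-1)^2/(2H)}.$$
The two measures are proportional, so one of the sets $\{S\le0\}$ and $\{S>0\}$ carries at least half the mass of both. Thus $\min\{\nu_+(\Omega),\nu_-(\Omega)\}\le2e^{-(\ell-1)^2/(2H)}$. $\blacksquare$

## References

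[1] J. Fu and U. Topcu, "Probably approximately correct MDP learning and control with temporal logic constraints," in *Robotics: Science and Systems*, 2014. arXiv:1404.7073.

[2] K. Chatterjee and R. Ibsen-Jensen, "Strategy complexity of finite-horizon Markov decision processes and simple stochastic games," arXiv:1209.3617, 2012.

[3] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, "On the complexity of value iteration," in *ICALP*, 2019.

[4] Y. Li, R. Wang, and L. F. Yang, "Settling the horizon-dependence of sample complexity in reinforcement learning," in *FOCS*, 2021. arXiv:2111.00633.

[5] Z. Zhang, X. Ji, and S. S. Du, "Horizon-free reinforcement learning in polynomial time: the power of stationary policies," in *COLT*, 2022. arXiv:2203.12922.

[6] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[7] P. Carr, "Randomization and the American put," *Review of Financial Studies*, vol. 11, 1998.

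[8] T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt, and A. Kučera, "Two views on multiple mean-payoff objectives in Markov decision processes," in *LICS*, 2011.

[9] K. A. Hansen, R. Ibsen-Jensen, and A. Neyman, "The Big Match with a clock and a bit of memory," in *ACM Conference on Economics and Computation*, 2018.

[10] S. Kiefer, R. Mayr, M. Shirmohammadi, and P. Totzke, "Büchi objectives in countable MDPs," in *ICALP*, 2019. arXiv:1904.11573.

[11] R. A. Howard and J. E. Matheson, "Risk-sensitive Markov decision processes," *Management Science*, vol. 18, 1972.

[12] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[13] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, vol. 3, 1987.

[14] R. Peyre, "A probabilistic approach to Carne's bound," *Potential Analysis*, vol. 29, 2008.
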